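# An Endless Chase

Claude

*Autonomous unpublished manuscript*

## Solvability in the Core CutSat Calculus Is Undecidable

**Abstract** The core of the CutSat calculus of Jovanović and de Moura, that is, the calculus without strong conflict resolution, can diverge on unbounded problems. We ask on which problems it can reach an answer at all, when every choice is free except that explicit bounds are propagated first. We consider problems in which every variable has an explicit lower bound. If at most one variable lacks an upper bound, an answer can always be reached. With two such variables this remains true for satisfiable problems, but the question is undecidable for unsatisfiable problems in four variables. With three it is undecidable even for problems in five variables that are satisfied by the all-ones assignment. The same construction shows that finding short refutations of bounded problems in this calculus is NP-hard in four variables.

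## 1 Introduction

Since the work of Gomory [8], integer linear problems have been solved by deriving inequalities that exclude failed candidate solutions. If such inequalities may be combined and rounded freely, every unsatisfiable problem has a refutation, and its length is bounded in terms of the number of variables alone [7]. A conflict-driven solver gives up this freedom, and derives only the inequalities that explain the conflicts met by its search.

The CutSat calculus of Jovanović and de Moura [10] applies the conflict-driven approach to general integer variables. It justifies each propagated bound by a *tightly-propagating inequality*, in which the bounded variable has coefficient $\pm1$. Conflict analysis can then eliminate that variable without losing the conflict. Obtaining exact explanations of this kind for general integer variables is still an obstacle in mixed integer solvers [12]. We call the rules of [10, Section 4] the *core calculus*. They form a decision procedure for bounded problems, and they are the rules implemented in the cutsat solver.

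On unbounded problems the core calculus may run forever, and earlier work has concentrated on preventing this. Jovanović and de Moura add rules based on Cooper's quantifier elimination. Bromberger, Sturm and Weidenbach [4] show that these rules still admit infinite derivations, and repair them in the terminating calculus CutSat++. Bromberger [3] transforms unbounded problems into bounded ones. An infinite derivation, however, may only reflect poor choices. The two divergent examples of [4] that consist of inequalities also have refutations of a few steps. This leaves a question that, to our knowledge, has not been studied: *on which problems does the core calculus have some derivation that gives an answer?* We call these problems solvable.

For example, let $x_0,x_1\in\{0,1\}$ and $u,w\ge0$, and let $e$ abbreviate $2u-3w$. For an integer $m\notin\{0,3\}$, consider the constraints

$$e=0,\qquad x_0\ge 1+3e,\qquad x_0\le me,\qquad x_1\le me,$$
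$$3x_0-2x_1+e\le2,\qquad 3x_1-2x_0+e\le 2 .$$

The first three are already contradictory over the rationals. Yet our results show that the core calculus can refute this problem only for $m=5$ and $m=8$. These are the integers reachable from $3$ by the Collatz step $q\mapsto(3q+1)/2$. The calculus has no tight inequality with which to eliminate $e$ as a whole. It can remove $e$ only when two of its coefficients cancel, and its explanations transform these coefficients by the Collatz step.

We show that an arbitrary computation can be hidden in this way. For problems in which every variable has an explicit lower bound, we obtain the following classification.

| Variables without an explicit upper bound | Unsatisfiable problems | Satisfiable problems |
|---|---|---|
| at most one | always solvable | always solvable |
| at most two | solvability is $\Sigma_1$-complete | always solvable |
| at most three | solvability is $\Sigma_1$-complete | solvability is $\Sigma_1$-complete |

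The hard problems have only two further variables, both Boolean. It follows that no computable function of the input size bounds the number of steps needed on a solvable problem. The only restriction we put on derivations is the one already used in the termination theorem of [10]: explicit bounds are propagated first. The results concern the existence of a terminating derivation in the core calculus, with learning. They do not concern its extensions by Cooper's procedure.

The construction also says something about bounded problems. In four variables, it is NP-hard to distinguish problems with very short refutations from problems that need exponentially many steps. Hardness of proof search is known for resolution [1] and for cutting planes [9], with a growing number of variables. In fixed dimension, satisfiability is decidable in polynomial time [11], and unrestricted cutting planes exhibit no such gap [7]. Computing the fixed point of bound propagation is also known to be NP-hard [2], but that result does not involve conflict analysis.

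We encode machines by affine maps following Minsky [13] and Conway [6]. The closest precedent we know is in rewriting, where Sattler-Klein [14] showed that divergent runs of Knuth–Bendix completion can encode any recursively enumerable set. Our main task is to show that no choice of decisions, explanations and learned inequalities lets the calculus bypass the computation. For this we maintain a slowly shrinking set of test points, in the spirit of lower bounds on Chvátal rank [5].

## 2 Preliminaries

Variables range over $\mathbb Z$. Polynomials are linear, have integer coefficients, and are kept in normal form, with one monomial per variable. We identify the inequality $J\le0$ with the polynomial $J$. A *problem* is a finite set of inequalities. An inequality is *simple* if it has the form $\pm z+b$ with $b$ constant.

A problem is *lower-bounded* if it contains a simple inequality $-z+b$ for each of its variables $z$. A variable $z$ of such a problem is *unbounded* if the problem contains no simple inequality $z+b$. The problem is *finite* if it has no unbounded variable. All problems in this paper are lower-bounded.

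A *trail* $M$ is a sequence of bounds $z\ge b$ and $z\le b$. Each bound is either a *decision* or *implied*. An implied bound carries a *justification*, which is an inequality whose coefficient of $z$ is $-1$ for a lower bound and $+1$ for an upper bound. We write $\mathsf{lower}(p,M)$ for the infimum of $p$ over the box defined by $M$. A variable is *fixed* if its strongest lower and upper bounds coincide. An inequality $J$ is *false in $M$* if $\mathsf{lower}(J,M)>0$.

Let $J=\pm az+p$, where $a>0$, $z$ does not occur in $p$, and $\mathsf{lower}(p,M)$ is finite. Then $J$ implies the bound
$$\pm z\le-\lceil \mathsf{lower}(p,M)/a\rceil .$$
We say that $J$ *improves* $z$ in $M$ if this bound is strictly stronger than the corresponding bound of $M$ and is consistent with the opposite one.

Let $I$ be a justification for $z$, and let $c$ be the coefficient of $z$ in a polynomial $r$. If $c$ and the coefficient of $z$ in $I$ have opposite signs, we set $\mathsf{resolve}(I,r)=r+|c|I$ and say that $I$ *eliminates* $z$ from $r$. Otherwise $\mathsf{resolve}(I,r)=r$.

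## 3 The Core Calculus

We first recall the calculus of [10, Section 4], and then settle the cases in which it can always reach an answer.

### 3.1 Tightening

Suppose that $J=\pm az+p$ improves $z$ in $M$. A justification for the new bound is computed from a pair of polynomials $s\oplus r$, initially $\pm az\oplus p$, while $M$ is scanned backwards. The steps are the following.

- **Consume.** Move a monomial of $r$ to $s$, provided that its variable is not $z$ and its coefficient is divisible by $a$. The whole monomial is moved.
- **Pass an implied bound** with justification $I$. Replace $r$ by $\mathsf{resolve}(I,r)$.
- **Pass a decision** on a variable $y$. Let $I$ justify the opposite bound, at which $y$ was fixed. Either eliminate $y$ from $r$ with $I$, if the signs allow it, or *round $y$*. To round $y$, add to $r$ the least multiple $\lambda I$, $\lambda\ge0$, that makes the coefficient of $y$ divisible by $a$, and move the monomial of $y$ to $s$.
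- **Finish.** If $r$ is a constant $b$, return $s/a+\lceil b/a\rceil$.

Any applicable step may be chosen. We call $z$ the *pivot*. All coefficients of $s$ are divisible by $a$ throughout.

### 3.2 Transition rules

A state consists of a trail $M$, a problem $C$ and, during conflict analysis, a *conflicting inequality* $J$. A derivation starts with the empty trail and the input problem.

*Search rules.*

- **Decide.** Fix an unfixed variable at its current lower or upper bound, which must be finite, by adding the opposite bound as a decision.
- **Propagate.** If an inequality of $C$ improves a variable, add the implied bound, with a justification obtained by tightening.
- **Conflict.** If an inequality of $C$ is false in $M$, start conflict analysis with it.
- **Forget.** Remove from $C$ an inequality implied by the others.
- **Sat.** Stop if the variables of $C$ are fixed to values that satisfy $C$.

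*Conflict analysis rules.*

- **Resolve.** If the last bound is implied, with justification $I$, remove it and replace $J$ by $\mathsf{resolve}(I,J)$.
- **Skip-Decision.** If the last bound is a decision and $J$ is false without it, remove it.
- **Learn.** Add $J$ to $C$.
- **Backjump.** If $J$ improves a variable in the part of the trail before some decision, return to search with that part followed by the implied bound. Its justification is obtained by tightening $J$ in that part.
- **Unsat.** Stop if $J$ is a positive constant.

As in [4], Unsat is allowed on the empty trail. Following [10], a derivation is *reasonable* if it applies Propagate to a simple inequality whenever this is possible. **All derivations below are reasonable.** On a lower-bounded problem no variable is then stuck in the sense of [10], so the slack introduction rule never applies and we omit it.

**Definition 1 (Solvable Problem)** A problem is *solvable* if some derivation from it ends with Sat or Unsat. A derivation that ends with Unsat is a *refutation*. The *length* of a derivation is its number of rule applications, not counting the steps inside tightening.

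We use the following soundness properties from [10, Lemmas 1 and 2, and Theorem 1 with its justification].

- **(S1)** The set $C$ remains equivalent to the input over $\mathbb Z$ and implies every justification and conflicting inequality. A conflicting inequality is false in the current trail.
- **(S2)** Tightening always returns a justification. If the implied bound $\pm z\le b$ has justification $\pm z+p$, and $M$ is the part of the trail before it, then $\mathsf{lower}(p,M)\ge-b$.

### 3.3 Few unbounded variables

**Theorem 1 (Solvable Cases)** *A lower-bounded problem is solvable if it has at most one unbounded variable, or if it is satisfiable and has at most two. The Learn rule is not needed in either case.*

*Proof* Order the variables as $z_1,\dots,z_n$. If there is one unbounded variable, put it last. If there are two, put them first and last.

Begin by propagating the simple inequalities. If an inequality is now false, apply Conflict and resolve the whole trail. By (S1) the result is a positive constant, and Unsat applies. Otherwise the trail entails all simple inequalities, and we repeat the following pass.

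Decide the unfixed variables among $z_1,\dots,z_{n-1}$ at their lower bounds, in this order. If no inequality is false, propagate the strongest available improvement of the lower bound of $z_n$, if there is one. If still no inequality is false, then setting $z_n$ to its lower bound satisfies every inequality. We fix it there and apply Sat.

Otherwise apply Conflict, and then Resolve and Skip-Decision as long as possible. If the trail becomes empty, Unsat applies. If not, the trail is some $M$ followed by a decision $z_j\le b$ with $j<n$. The conflicting inequality $J$ is false with this decision but not in $M$. Hence $z_j$ has a negative coefficient in $J$, and $J$ excludes the value $b$ but not all values of $z_j$ allowed by $M$. So $J$ improves the lower bound of $z_j$ in $M$, and we apply Backjump.

The variables $z_1,\dots,z_{j-1}$ are fixed in $M$. The tuples of values given to $z_1,\dots,z_{n-1}$ therefore increase lexicographically from pass to pass. If these variables are all bounded, there are finitely many passes. In the remaining case $z_1$ is unbounded and the problem has a solution. The lower bounds on $z_1$ precede all decisions, so by (S1) and (S2) they hold in that solution. Again only finitely many tuples can occur. ∎

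## 4 Computing with Tight Inequalities

A Resolve step multiplies a justification by a coefficient, and tightening divides by a coefficient. Together they can apply an affine map to an integer. We first choose a suitable class of maps.

### 4.1 Affine systems

**Definition 2 (Affine System)** An *affine system* $A$ consists of two distinct nonzero integers $q_{\rm in},q_{\rm out}$ and a finite set of *rules* $\tau=(\alpha,\beta,\gamma)\in\mathbb Z^3$ such that
$$\alpha,\beta>0,\qquad \alpha\nmid\gamma,\qquad\beta\nmid\gamma .$$
For integers $q,q'$ we write $q\to q'$ if $\beta q'=\alpha q+\gamma$ for some rule. The system *accepts* if $q_{\rm in}\to^*q_{\rm out}$.

The divisibility conditions say that $0$ has neither a predecessor nor a successor. They imply $\alpha,\beta\ge2$ and $\gamma\neq0$. They will be essential in Section 5, so we check that the usual encoding by prime powers can be made to satisfy them.

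A *counter machine* has finitely many states and counters over $\mathbb N$, and may be nondeterministic. A transition increments a counter, decrements a positive counter, tests that a counter is zero, or leaves the counters unchanged. The machine starts with all counters zero, and accepts if it can reach its final state with all counters zero. Acceptance is $\Sigma_1$-complete [13].

**Lemma 1** *From a counter machine one can compute in polynomial time an affine system that accepts if and only if the machine does. An accepting run of length $\ell$ gives a path of length $O(\ell+1)$.*

*Proof* By adding states, we may assume that the initial and final states differ and that every transition changes the state. Assign the first few primes to the counters, and represent their contents by the exponents of an integer $n$. For each zero test on a counter with prime $\rho$, add $\rho-1$ fresh states. Assign the next primes to the states, writing $\pi_\sigma$ for the prime of $\sigma$, and let $\Pi=\prod_\sigma\pi_\sigma$.

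An *instruction* $(\sigma;a,b,c;\sigma')$ leads from $(\sigma,n)$ to $(\sigma',(an+c)/b)$ when the quotient is an integer. Incrementing, decrementing and doing nothing are expressed by $(a,b,c)=(\rho,1,0)$, $(1,\rho,0)$ and $(1,1,0)$. A zero test from $\sigma$ to $\sigma'$, with fresh states $\sigma_h$, is expressed by
$$(\sigma;1,\rho,h\Pi;\sigma_h),\qquad(\sigma_h;\rho,1,-h\Pi;\sigma'),\qquad 1\le h<\rho .$$
Since $\Pi$ is invertible modulo $\rho$, one of the first instructions applies exactly when $\rho\nmid n$. The second then restores $n$. The instructions thus simulate the machine. In each of them $\sigma\ne\sigma'$, the numbers $a,b$ are coprime to $\Pi$, and $\Pi\mid c$. In particular they preserve $\gcd(n,\Pi)=1$.

Encode $(\sigma,n)$, where $\gcd(n,\Pi)=1$, by $q=\pi_\sigma n+1$. This encoding is injective. For each instruction take the rule
$$\alpha=a\pi_{\sigma'},\qquad\beta=b\pi_\sigma,\qquad\gamma=\beta-\alpha+c\pi_\sigma\pi_{\sigma'} .$$
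Neither $\pi_\sigma$ nor $\pi_{\sigma'}$ divides $\gamma$, so neither $\beta$ nor $\alpha$ does. The equation $\beta q'=\alpha q+\gamma$ reads
$$b\pi_\sigma(q'-1)=a\pi_{\sigma'}(q-1)+c\pi_\sigma\pi_{\sigma'} .$$
If $q$ encodes a configuration, reduction modulo $\pi_\sigma$ shows that its state must be $\sigma$. The equation then becomes $b(q'-1)=\pi_{\sigma'}(an+c)$. It has an integer solution exactly when $b\mid an+c$, and that solution encodes the next configuration. Let $q_{\rm in}$ and $q_{\rm out}$ encode the initial and final states with $n=1$. ∎

### 4.2 The problems

From now on, $e$ abbreviates the polynomial $2u-3w$. For $i\in\{0,1\}$ and a rule $\tau=(\alpha,\beta,\gamma)$, define

$$\begin{aligned}
T_{\tau,i}&=\alpha(x_i-1)-\beta x_{1-i}+\gamma e+1, & E(c)&=ce+1,\\
F_i(a,c)&=-ax_i+ce+1, & G_i(a,c)&=a(x_i-1)-ce+1 .
\end{aligned}$$

Thus $F_i(1,q)$ says $x_i\ge1+qe$, and $G_i(1,q)$ says $x_i\le qe$. Resolving with these two tight inequalities gives

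$$\begin{aligned}
T_{\tau,i}+\alpha F_i(1,q)&=F_{1-i}(\beta,\alpha q+\gamma), &&(1)\\
T_{\tau,i}+\beta G_{1-i}(1,q)&=G_i(\alpha,\beta q-\gamma), &&(2)\\
F_i(a,c)+aG_i(1,q)&=E(c-aq), &&(3)\\
G_i(a,c)+aF_i(1,q)&=E(aq-c). &&(4)
\end{aligned}$$

For an affine system $A$, let
$$D(A)=\{e,\ -e,\ F_0(1,q_{\rm in}),\ G_0(1,q_{\rm out}),\ G_1(1,q_{\rm out})\}\cup\{T_{\tau,i}\mid\tau\text{ a rule},\ i\in\{0,1\}\} .$$
Every member has the form $g(x_0,x_1)+ce$, where $c\ne0$ and $g\le1$ on $\{0,1\}^2$.

*The unsatisfiable problems.* For a positive integer $N$, the problem $U_N(A)$ consists of $D(A)$ and the bounds
$$0\le x_0,x_1\le1,\qquad0\le u\le3N,\qquad0\le w\le2N .$$
The problem $U_\infty(A)$ omits the upper bounds on $u$ and $w$. None of these problems has a rational solution, since $e=0$ gives $x_0\ge1$ and $x_0\le0$.

*The satisfiable problem.* Take a fifth variable $v$, and replace each member $g+ce$ of $D(A)$ by
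$$g+ce-5|c|v .$$
Call the resulting set the *first copy*. Two more copies are obtained by applying the renaming $u\mapsto w\mapsto v\mapsto u$ once and twice. The problem $S(A)$ consists of the three copies and the bounds $0\le x_0,x_1\le1$ and $u,w,v\ge0$.

The problem $S(A)$ is invariant under the renaming. The all-ones assignment satisfies it, because $1-c-5|c|<0$. It has no solution with $v=0$, because the first copy then reduces to $D(A)$.

In all these problems, the only simple inequalities are the stated bounds. A derivation begins by putting them on the trail, each as its own justification. We call them the *initial bounds*. They precede all decisions, and so are present whenever a later bound is added.

### 4.3 Following an accepting path

The calculus can be made to visit the points $(u,w)=(3k,2k)$ one after another, and to learn one step of the computation at each of them.

**Lemma 2** *Suppose that $A$ accepts, with a shortest path of length $\ell$. Then $U_N(A)$ has a refutation of length at most $13\ell+8$ for $\ell\le N\le\infty$, and $S(A)$ is solvable.*

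*Proof* Let $q_0\to\dots\to q_\ell$ be the path, and let $\tau_j=(\alpha_j,\beta_j,\gamma_j)$ be the rule leading to $q_j$. Put $\beta_0=1$ and
$$L_j=F_{j\bmod2}(\beta_j,\beta_jq_j) .$$
The inequality $L_0$ is in the input.

Consider $U_N(A)$. After the at most eight initial bounds, we perform rounds $j=1,\dots,\ell$. At the start of round $j$ there are no decisions, $x_0$ and $x_1$ are unfixed, $L_{j-1}\in C$, and the lower bounds of $u,w$ are $3k,2k$ with $k=j-1$. Let $i=(j-1)\bmod2$.

1. Decide $u\le3k$ and propagate $w\le2k$ from $-e$. Now $u$ and $w$ are fixed, and $e=0$.
2. Propagate $x_{1-i}\le0$ from $G_{1-i}(1,q_{\rm out})$, and then $x_i\ge1$ from $L_{j-1}$. In both tightenings, consume the monomials of $u$ and $w$. The justifications are $G_{1-i}(1,q_{\rm out})$ and $F_i(1,q_{j-1})$.
3. The polynomial $T_{\tau_j,i}$ now has value $1$. Apply Conflict and Resolve. By (1) the result is $L_j$. Learn it.
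4. Resolve again. By (3) the result is $E(c)$ with $c=\beta_j(q_j-q_{\rm out})$. If $j=\ell$, this is the constant $1$, and we apply Unsat. Otherwise $c\ne0$, and we backjump over the decision on $u$. This adds $w\ge2k+1$ if $c>0$, and $u\ge3k+1$ if $c<0$.
5. Use $e$ and $-e$ to propagate the remaining bounds of the sequence
$$u\ge3k+1,\quad w\ge2k+1,\quad u\ge3k+2,\quad w\ge2k+2,\quad u\ge3k+3 .$$

The next round can now start. The upper bounds $3N$ and $2N$ do not interfere, because $k<N$ in every round. A round has at most 13 steps. No $L_j$ is simple, so the derivation is reasonable.

Now consider $S(A)$. Decide $v\le0$, and perform the same rounds under this decision, using the first copy. The inequalities in steps 2–4 acquire a negative multiple of $v$. In the tightenings of step 2 we round $v$ at its decision. This only adds a multiple of the initial bound $-v$, so the other coefficients and the constant are as before. The last round ends with $1-\mu v$ for some $\mu>0$. Backjumping over the decision on $v$ gives $v\ge1$.

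Repeat this with the other two copies to obtain $u\ge1$ and $w\ge1$. In these two repetitions, first propagate as in step 5 to raise the lower bounds of the two remaining variables to $(3,2)$, and run the rounds with $k=j$. Finally, decide $u,w,v$ at their lower bounds and $x_0,x_1$ at their upper bounds, and apply Sat. ∎

The numbers in the refutation of $U_N(A)$ can be kept small. If the bounds on $u$ and $w$ are tightened without Consume, each lower bound is its own justification, and $w\le2k$ is justified by $w-u+k$. Apart from the input bounds, all numbers then have bit size polynomial in $\ell$ and the size of $A$.

**Example 1** The problem in the introduction is $U_\infty(A)$ for the single rule $(3,2,1)$, with $q_{\rm in}=3$ and $q_{\rm out}=m$. Let $m=8$. At $(u,w)=(0,0)$ the calculus learns $-2x_1+10e+1$. At $(3,2)$ it tightens this to $-x_1+5e+1$ and derives $-2x_0+16e+1$. Resolving with $x_0-8e$ leaves $1\le0$.

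## 5 Ruling Out Shortcuts

In this section, $A$ is an affine system that does not accept. We consider an arbitrary derivation from $U_N(A)$ or from $S(A)$. For $S(A)$ we put $N=\infty$, and for $U_N(A)$ all references to $v$ are to be ignored.

### 5.1 Active and safe inequalities

The sets
$$\mathcal F=\{q\mid q_{\rm in}\to^*q\},\qquad\mathcal G=\{q\mid q\to^*q_{\rm out}\}$$
are disjoint, and neither contains $0$. The inequalities that take part in the computation, forwards or backwards, are the following.

**Definition 3 (Active Inequality)** An inequality is *active* if, after its monomial in $v$ is deleted, it is one of

- $T_{\tau,i}$, for a rule $\tau$;
- $F_i(a,c)$ with $a\ge1$, where $c/a\in\mathcal F$ or $c/a\notin\mathbb Z$;
- $G_i(a,c)$ with $a\ge1$, where $c/a\in\mathcal G$ or $c/a\notin\mathbb Z$;
- $E(c)$ with $c\ne0$.

The part of an active inequality in $u$ and $w$ is a *nonzero* multiple of $e$. Since $\alpha,\beta\ge2$, an active justification for $x_i$ is, up to a multiple of $v$, either $F_i(1,q)$ with $q\in\mathcal F$ or $G_i(1,q)$ with $q\in\mathcal G$.

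**Lemma 3** *If $J$ is active and $I$ is an active justification for $x_0$ or $x_1$, then $\mathsf{resolve}(I,J)$ is active.*

*Proof* The only possible eliminations are (1)–(4). In (1), if $(\alpha q+\gamma)/\beta$ is an integer, it is a successor of $q\in\mathcal F$ and lies in $\mathcal F$. In (2), if $(\beta q-\gamma)/\alpha$ is an integer, it is a predecessor of $q\in\mathcal G$ and lies in $\mathcal G$. In (3) and (4), $c=aq$ would imply $q\in\mathcal F\cap\mathcal G$. ∎

We will show that all other derived inequalities hold along a long part of the line $e=0$, $v=0$. For a polynomial $p$ and an integer $k$, let
$$h_k(p)=\max\{\,p\mid x_0,x_1\in\{0,1\},\ (u,w,v)=(3k,2k,0)\,\} .$$
We have $h_k(p+p')\le h_k(p)+h_k(p')$, with equality if $p$ and $p'$ share no variable. If $c_u$ and $c_w$ are the coefficients of $u$ and $w$ in $p$, we call $3c_u+2c_w$ the *slope* of $p$. It equals $h_{k+1}(p)-h_k(p)$. The slope is zero exactly when the part of $p$ in $u$ and $w$ is an integer multiple of $e$.

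**Definition 4 (Safe Inequality, Good State)** An inequality $p$ is *$t$-safe* if $h_k(p)\le0$ for all integers $k$ with $t\le k\le N-t$. A state is *$t$-good* if every member of $C$, every justification on the trail, and the conflicting inequality if there is one, is active or $t$-safe.

A $t$-safe inequality is also $(t+1)$-safe.

To control the variable $v$, we use three directions in the coordinates $(u,w,v)$:
$$d_1=(3,2,0),\qquad d_2=(0,3,2),\qquad d_3=(2,0,3) .$$
Write $p\cdot d$ for the value at $d$ of the monomials of $p$ in $u,w,v$. The slope of $p$ is $p\cdot d_1$. A member $p=g+ce-5|c|v$ of the first copy satisfies
$$p\cdot d_1=0,\qquad p\cdot d_2=-9c-10|c|\le-1,\qquad p\cdot d_3=4c-15|c|\le-1 .\tag{5}$$
The other copies satisfy the same relations with the directions permuted cyclically.

**Lemma 4** *In a derivation from $S(A)$, every inequality $p$ satisfies $p\cdot d_j\le0$ for $j=1,2,3$. Every justification for $v$ with slope zero has the form $-v+g(x_0,x_1)$.*

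*Proof* The first claim holds for the bounds, and by (5) for the other input inequalities. Up to its constant, each derived inequality is a nonnegative rational combination of earlier ones, so the claim is preserved.

A justification for $v$ with slope zero has the form $ce+\epsilon v+g(x_0,x_1)$, with $c\in\mathbb Z$ and $\epsilon=\pm1$. The directions $d_2$ and $d_3$ give $-9c+2\epsilon\le0$ and $4c+3\epsilon\le0$. The only solution is $\epsilon=-1$, $c=0$. ∎

### 5.2 The invariant

An active inequality has $h_k=1$. The next lemma shows that this unit of violation is lost as soon as a justification from outside the computation is used. Call a justification *exact* if it is active or equals $-v$.

**Lemma 5** *Consider a $t$-good state reached after the initial bounds have been propagated, and an integer $k$ with $t+1\le k\le N-t-1$. Let $I$ be a justification on its trail, for a variable $y$.*

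*(a) If $y\in\{u,w,v\}$, then either $I=-v$, or $I$ has nonzero slope and $h_k(I)\le-1$.*

*(b) If $I$ eliminates $y$ from a polynomial $r$, then $h_k(\mathsf{resolve}(I,r))\le h_k(r)$. If $I$ is not exact, then $h_k(\mathsf{resolve}(I,r))\le h_k(r)-1$.*

*Proof* (a) Suppose that $I$ has nonzero slope. Then it is not active, so it is $t$-safe. Thus $h_{k-1}(I)\le0$ and $h_{k+1}(I)\le0$. One of these two values is at least $h_k(I)+1$, which gives $h_k(I)\le-1$.

Suppose that $I$ has slope zero. Its coefficient of $u$ is even and its coefficient of $w$ is divisible by $3$, so $y=v$. By Lemma 4, $I=-v+g(x_0,x_1)$. This is not active, so it is $t$-safe, and $g\le0$ on $\{0,1\}^2$. If $I$ did not justify the initial bound, it would justify some $v\ge b$ with $b\ge1$. By (S2), $g$ would then be at least $1$ at a point of $\{0,1\}^2$. Hence $I=-v$.

(b) For $y\in\{u,w,v\}$, this follows from (a), subadditivity, and $h_k(-v)=0$.

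Let $y=x_i$, and suppose that $I=-x_i+g$ justifies a lower bound. Write $r=\lambda x_i+r_0$ with $\lambda\ge1$. Then
$$h_k(r)=\lambda+h_k(r_0),\qquad h_k(\mathsf{resolve}(I,r))\le\lambda h_k(g)+h_k(r_0) .$$
If $I$ is active, then $h_k(g)=1$. Otherwise $I$ is $t$-safe, and $h_k(g)=h_k(I)\le0$.

If $I=x_i+g$ justifies an upper bound, write $r=-\lambda x_i+r_0$. Now $h_k(r)=h_k(r_0)$, and the same estimate holds for the resolvent. If $I$ is active, then $h_k(g)=0$. Otherwise $h_k(g)=h_k(I)-1\le-1$. ∎

**Lemma 6** *Every non-final state reached $m$ steps after the initial bounds have been propagated is $(m+1)$-good.*

*Proof* The bounds are $1$-safe. The members of $D(A)$, or of the first copy, are active, except for the two that come from $\pm e$, which are $1$-safe. By (5), a member of another copy has $h_k\le1-k$, so it is $1$-safe. This proves the case $m=0$.

Now take a step from a $t$-good state. We show that any new inequality is active or $(t+1)$-safe. We may assume that the range $t+1\le k\le N-t-1$ is nonempty, and we let $k$ be any integer in it. The case distinctions below do not depend on $k$. New inequalities arise only from Resolve and from tightening.

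*Resolve.* Suppose that a justification $I$ eliminates a variable from $J$. If $J$ is $t$-safe, or if $J$ is active and $I$ is not exact, Lemma 5(b) shows that the result is $(t+1)$-safe. If $J$ is active and $I=-v$, only the monomial in $v$ changes. If both are active, then $I$ justifies a bound on $x_0$ or $x_1$ by Lemma 5(a), and Lemma 3 applies.

*Tightening.* Suppose that $J$ is tightened with pivot $z$, whose coefficient is $\pm a$. A variable may occur on both sides of $s\oplus r$, so we evaluate the two sides separately and put
$$\Phi=h_k(s)+h_k(r) .$$
Initially $\Phi=h_k(J)$. No step increases $\Phi$:

- Moving a monomial $f$ from $r$ to $s$ subtracts exactly $h_k(f)$ from $h_k(r)$, and adds at most $h_k(f)$ to $h_k(s)$.
- Eliminations are covered by Lemma 5(b).
- Rounding $u$, $w$ or $v$ adds a nonnegative multiple of a justification with $h_k\le0$, by Lemma 5(a), and then moves a monomial.
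- A variable $x_j$ can be decided only while it has just its initial bounds, since any further bound fixes it. Rounding it therefore adds a nonnegative multiple of $-x_j$ or $x_j-1$, both of which have $h_k=0$, and then moves a monomial.

Call a step *lossy* if it is an elimination by a justification that is not exact, or if it rounds $u$, $w$ or $v$ by adding a positive multiple of a justification other than $-v$. By Lemma 5, a lossy step decreases $\Phi$ by at least $1$.

Suppose that $J$ is $t$-safe, or that $J$ is active and some step is lossy. Then the final pair $s\oplus b$ has $h_k(s)+b\le0$. Since $h_k(s/a)$ is an integer, we get $h_k(s/a)+\lceil b/a\rceil\le0$. The result is $(t+1)$-safe.

It remains to consider an active $J$ tightened without lossy steps. The only polynomials added to $r$ are then multiples of

1. the polynomial $-v$;
2. an active justification for some $x_j$, which eliminates $x_j$;
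3. an initial bound of a decided $x_j$, which rounds $x_j$.

None of these introduces a new Boolean variable into $r$. A Boolean variable in $r$ therefore keeps the coefficient it has in $J$ until it leaves $r$, and it does not return.

Let $J^*$ be the result of resolving $J$ with the justifications of the second kind that were used. By the preceding observation, the multipliers are the same as in the tightening. By Lemma 3, $J^*$ is active, so its part in $u$ and $w$ is $ce$ with $c\ne0$. Polynomials of the first and third kinds contain neither $u$ nor $w$. Hence the part of the final $s$ in $u$ and $w$ is also $ce$. Since $a$ divides both $2c$ and $3c$, we obtain
$$a\mid c .\tag{6}$$

The part of the returned justification in $u$ and $w$ is thus a nonzero integer multiple of $e$. This excludes the pivots $u$ and $w$, whose coefficient would have to be $\pm1$. By Lemma 4 it also excludes $v$. So the pivot is some $x_i$. It never occurs in $r$, and its coefficient in $J^*$ is still $\pm a$.

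If $J^*$ had the form $T_{\tau,j}$, then $a\in\{\alpha,\beta\}$ and $c=\gamma$, and (6) would contradict Definition 2. Hence, up to a multiple of $v$, $J^*$ is $F_i(a,aq)$ with $q\in\mathcal F$, or $G_i(a,aq)$ with $q\in\mathcal G$. In particular $x_{1-i}$ was either absent from $J$ or eliminated by an active justification, so nothing of the third kind was added. The final $s+b$ therefore equals $J^*$ up to a multiple of $v$. Since $\lceil1/a\rceil=1$ and $\lceil(1-a)/a\rceil=0$, the result is $F_i(1,q)$ or $G_i(1,q)$, respectively, up to a multiple of $v$. It is active. ∎

**Lemma 7** *If $A$ does not accept, then $U_\infty(A)$ and $S(A)$ are not solvable, and for finite $N$ every refutation of $U_N(A)$ has length greater than $N/2$.*

*Proof* A positive constant is not active, and it is $t$-safe only if $t>N-t$. By Lemma 6, Unsat can be applied to a state reached $m$ steps after the initial bounds only if $m+1>N/2$. Since $U_N(A)$ is unsatisfiable, this proves the claims about it, including the case $N=\infty$.

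The problem $S(A)$ is satisfiable, so it has no refutation. Suppose that a derivation from it ends with Sat. By (S1) the final constraint set still mentions $u$, $w$ and $v$, so these variables are fixed. Consider the first upper bound on any of them in the final trail. By symmetry, we may assume that it is a bound on $v$.

Suppose that this bound is implied, with justification $v+p$. None of $u,w,v$ has an earlier upper bound, so by (S2) the coefficients of $u$ and $w$ in $p$ are nonnegative. Then $(v+p)\cdot d_2>0$, contrary to Lemma 4.

The bound is therefore a decision. It fixes $v$ at an earlier lower bound, with some justification $-v+p$. Again the coefficients of $u$ and $w$ in $p$ are nonnegative. By Lemma 4 the slope is at most zero, so it is zero. By Lemmas 6 and 5(a) the justification is $-v$, and $v$ is fixed to $0$. But $S(A)$ has no solution with $v=0$. ∎

## 6 Undecidability and Hardness

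### 6.1 Infinite problems

**Theorem 2 (Undecidability)** *Solvability by a reasonable derivation of the core calculus is $\Sigma_1$-complete on each of the following classes of lower-bounded problems:*

*(a) problems with two Boolean and two unbounded variables that have no rational solution;*

*(b) problems with two Boolean and three unbounded variables that are satisfied by the all-ones assignment.*

*In neither class is there a computable function of the input size that bounds, for every solvable problem, the length of a shortest derivation giving an answer.*

*Proof* Every rule application can be checked effectively. This includes Forget, whose side condition is a statement of linear integer arithmetic. Solvability is therefore recursively enumerable.

By Lemmas 2 and 7, an affine system $A$ accepts if and only if $U_\infty(A)$ is solvable, and if and only if $S(A)$ is solvable. These problems lie in classes (a) and (b). Hardness follows from Lemma 1.

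A state has finitely many successors, and they can be computed. A computable bound on the length would thus decide solvability by exhaustive search. ∎

By Theorem 1, the number of unbounded variables cannot be reduced in either part.

*Variants of the calculus.* Lemma 7 remains valid if restarts are added, since backtracking to the initial bounds creates no inequality. Theorem 2 therefore holds with restarts.

It also holds if Propagate is limited to the $\delta$-relevant bounds of [10, Section 4.5]. This restriction only removes derivations, so Lemma 7 is unaffected. In Lemma 2 it can block only the lower bounds propagated as in step 5. Each of these can instead be obtained by deciding the variable at its current lower bound, and then applying Conflict and Backjump with the same inequality. This use of Backjump is noted in [10] and appears in the examples of [4].

### 6.2 Finite problems

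Adding upper bounds makes every problem solvable. The hidden computation then determines how long a refutation must be. We measure the size of a problem with its numbers written in binary.

**Theorem 3 (Short Refutations)** *Consider reasonable refutations, in the core calculus, of finite unsatisfiable problems in four variables.*

*(a) For every affine system $A$, either the problems $U_N(A)$ have refutations of length bounded independently of $N$, or every refutation of $U_N(A)$ has length greater than $N/2$ for all $N$. It is undecidable which alternative holds.*

*(b) For every $\varepsilon>0$, it is NP-hard to distinguish problems of size $n$ that have a refutation of length at most $n^\varepsilon$ from those that require length $2^{\Omega(n)}$.*

*(c) Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a refutation in time polynomial in the size of the problem and the bit size of its smallest refutation.*

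*Proof* Part (a) follows from Lemmas 1, 2 and 7. The finitely many values $N<\ell$ are covered by Theorem 1.

For (b), let $\varphi$ be a CNF formula of size $m$, which we may assume to be large. Build a counter machine with one counter for each propositional variable. The machine chooses an assignment by incrementing some of the counters once. It then chooses a literal in each clause and checks it, by a zero test or by a decrement followed by an increment. Finally it empties the counters. It accepts if and only if $\varphi$ is satisfiable, and in that case it does so in $O(m)$ steps.

Let $A$ be the affine system given by Lemma 1, and put $N=2^{m^d}$ for a constant $d$. If $d$ is large enough, $U_N(A)$ has size $n=\Theta(m^d)$ and is computable in polynomial time. If $\varphi$ is satisfiable, Lemma 2 gives a refutation of length $O(m)$, which is at most $n^\varepsilon$ once $d>1/\varepsilon$. Otherwise, by Lemma 7, every refutation has length greater than $N/2=2^{\Omega(n)}$.

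For (c), the short refutation has bit size polynomial in $n$, by the observation following Lemma 2. An algorithm as in (c) would therefore produce a refutation of $U_N(A)$ within a fixed polynomial time when $\varphi$ is satisfiable. It could not do so when $\varphi$ is unsatisfiable. Running it for that long would decide satisfiability. ∎

## 7 Conclusion

We determined, for lower-bounded problems, how many unbounded variables the core CutSat calculus can always handle: one in general, and two on satisfiable problems. With one more variable, it is undecidable whether any reasonable derivation gives an answer. No test can therefore recognize exactly the problems on which a solver must resort to further rules, such as those of CutSat++. The hard problems are easy for linear programming. Their difficulty comes from the requirement that conflict analysis eliminate one variable at a time through a tight inequality. This gives a theoretical reason for the proposal in [10] to complement the calculus with a Simplex-based check.

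Several questions remain open. Our simulation stores its configuration in learned inequalities, and we do not know whether solvability is decidable without the Learn rule. The derivations of Lemma 2 choose their conflicts with care, so the theorems do not determine the halting problem for the particular heuristics of the cutsat solver, although Lemma 7 applies to every reasonable strategy. Finally, we do not know whether solvability is decidable for problems with three variables in total.
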